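# A SHORT PROOF OF THE ERROR-IN-VARIABLES BOUNDS FOR PRINCIPAL COMPONENT REGRESSION

Claude

*Autonomous unpublished manuscript*

We give a short proof of the parameter estimation theorem of Agarwal, Shah and Shen for Principal Component Regression (PCR) with noisy and partially observed covariates. The proof combines an exact formula for the error with one elementary tail bound, applied twice. It needs no column-wise matrix recovery, Hanson–Wright inequality, or covariance concentration, and it imposes no signal-to-noise condition. The resulting bound implies the original one and does not involve the $\ell_1$-norm of the parameter. The out-of-sample prediction theorem follows from the same tools.

*MSC2020 subject classifications:* Primary 62J05; secondary 60B20.

*Keywords and phrases:* principal component regression, error-in-variables, missing data, truncated singular value decomposition.

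## 1. Introduction

We study a linear model whose covariates are seen only through noise and erasures. The data are pairs $(y_i,z_i)$, $i\le n$, with

$$
y_i=\langle x_i,\beta^*\rangle+\varepsilon_i,\qquad z_i=(x_i+w_i)\circ\pi_i. \tag{1}
$$

The latent vectors $x_i\in\mathbb R^p$ form the rows of a rank $r$ matrix $X$. The terms $\varepsilon_i$ and $w_i$ are noise, and the mask $\pi_i\in\{0,1\}^p$ keeps each coordinate with probability $\rho$. PCR divides the observed matrix $Z$ by the observed fraction $\hat\rho$ and regresses $y$ on the leading $r$ singular components.

Agarwal, Shah and Shen [1] proved that PCR recovers the parameter of minimum $\ell_2$-norm. Their argument first shows that the truncated matrix approximates every column of $X$. We show that this step, which accounts for much of the work, can be omitted.

**1.1. Contributions.** We prove the main theorem of [1], Theorem 4.1 there and here, in a stronger form. Once the error is written out exactly, two observations do the rest.

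First, *estimating $\rho$ only centers a vector of coefficients*. Centering cannot increase Euclidean length, so $Z-\hat\rho X$ is itself a subgaussian matrix. One operator norm bound therefore covers the measurement noise, the erasures, and the error in $\hat\rho$.

Second, *this operator norm bound is already enough*. If $\beta^*$ lies in the rowspace of $X$, the entries of $X$ lie in $[-1,1]$, and $s_r$ is its smallest nonzero singular value, then

$$
s_r\|\beta^*\|_2\le\|X\beta^*\|_2\le\sqrt n\,\|\beta^*\|_1. \tag{2}
$$

By (2), the operator norm estimate is dominated by one of the terms that the column-wise analysis produces.

**1.2. Key comparisons.** Table 1 matches the steps of the two proofs.

**Table 1.** *Ingredients in the proof of Theorem 4.1.*

| Step | In [1] | Here |
|---|---|---|
| Error in the retained subspace | Least squares inequality and column-wise recovery (Lemmas 6.2, 6.10) | Identity (10) |
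| Error outside that subspace | Wedin's theorem (Lemma 6.1) | Inequality (11) |
| Covariate noise and erasures | Covariance concentration (Lemmas 6.5–6.8, 6.12) | Lemmas 5.1, 5.2 |
| Response noise | Hoeffding and Hanson–Wright with random coefficients (Lemmas 6.4, A.3, A.4) | Lemma 5.1 again |
| Estimation of $\rho$ | Rate for $\hat\rho-\rho$, carried through the other bounds (Lemma 6.9) | Lemma 5.2 and $\hat\rho\ge\rho/2$ |

Several ingredients are borrowed. The split of the error along the retained subspace and its complement is from [1]. Identity (10) is a special case of the classical perturbation calculus for pseudoinverses due to Wedin [10]; see Hansen [6] for truncated SVD solutions. Inequality (11) is the familiar exact-rank case of the $\sin\Theta$ bound [9]. Lemma 5.1 is the standard net argument [8, Section 4.4]. We prove each of these below and quote only the textbook facts in Appendix A.

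**1.3. PCR literature.** A revision [2] of [1] restates the theorem under a lower bound on the signal-to-noise ratio. Han and Shah [5] adapt the original calculation to bounded errors. Agarwal, Harris, Whitehouse and Wu [3] already removed the $\ell_1$-norm for regularized PCR with adaptively collected data. They use self-normalized martingale bounds, assume a signal-to-noise condition, and incur a factor of the condition number.

More recently, Agarwal, Dahleh, Shah and Shen [4, Lemma S8] and Shen [7, Theorem 2] treat fully observed blocks with independent noise entries, balanced spectra and strong signal. The rate in [7] is the closest to Corollary 4.1. Our comparison is with the statement of that theorem only, and we claim no priority for the rate in that setting or for the use of (10). The results just listed do not cover the full setting of [1], which allows erasures, an estimated $\rho$, dependence within rows, and arbitrary signal strength.

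**1.4. Organization.** Sections 2 and 3 fix the model and the estimator, and Section 4 states the results. Section 5 proves the main theorem. Section 6 treats prediction, and Section 7 concludes.

**1.5. Notation.** We write $\|\cdot\|_2$ for the Euclidean and operator norms, and $\circ$ for the entrywise product. The constants $C,c>0$ are absolute, and $C(K)$ depends only on $K$. Their values may differ between occurrences. A random matrix $M\in\mathbb R^{a\times b}$ is *$\kappa$-subgaussian* if

$$
\mathbb E\exp(u^TMv)\le\exp\big(\kappa^2\|u\|_2^2\|v\|_2^2/2\big)\qquad\text{for all }u\in\mathbb R^a,\ v\in\mathbb R^b.
$$

This includes vectors ($b=1$) and scalars.

## 2. Problem Setup

**2.1. Observation model.** The training matrices $X,Z\in\mathbb R^{n\times p}$ have rows $x_i^T,z_i^T$. A further $m$ unlabeled observations, corrupted as in (1), give the test matrices $X',Z'\in\mathbb R^{m\times p}$. The matrices $X$ and $X'$ are deterministic. The response noise, covariate noise and masks are mutually independent. We take $np,mp\ge2$.

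**2.2. Modeling assumptions.** These follow [1].

**Assumption 2.1** (Bounded). All entries of $X$ and $X'$ lie in $[-1,1]$.

**Assumption 2.2** (Rank). The ranks of $X$ and $X'$ are $r\ge1$ and $r'\ge1$.

**Assumption 2.3** (Response noise). The $\varepsilon_i$ are independent, centered and $\sigma$-subgaussian.

**Assumption 2.4** (Covariate noise). The vectors $w_i$ are independent, centered and $K$-subgaussian. The entries $\pi_{ij}$ are independent Bernoulli($\rho$) variables.

**Assumption 2.5** (Subspace inclusion). $\operatorname{rowspan}(X')\subseteq\operatorname{rowspan}(X)$.

In [1], $\sigma$ and $K$ bound $\psi_2$-norms. By Fact A.1, this affects only absolute constants. We do not need the separate bound $\gamma^2$ on the noise covariance that is assumed there.

## 3. Principal Component Regression (PCR)

Let $X=USV^T$ be a compact SVD, with singular values $s_1\ge\dots\ge s_r>0$. Put

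$$
\hat\rho=\frac1{np}\sum_{i\le n,\,j\le p}\pi_{ij},\qquad \tilde Z=Z/\hat\rho,\qquad E=\tilde Z-X.
$$

Let $\hat s_1\ge\hat s_2\ge\cdots$ be the singular values of $\tilde Z$, padded with zeros. Let $\hat U\hat S\hat V^T$ consist of its leading $r$ singular components, with $\hat U,\hat V$ chosen as measurable functions of $Z$. Primes denote the same objects for the test data, with $r'$ in place of $r$.

**3.1. Parameter estimation.** The estimator is

$$
\hat\beta=\hat V\hat S^{-1}\hat U^Ty. \tag{3}
$$

It is defined when $\hat\rho>0$ and $\hat s_r>0$. A bound that divides by $\hat s_r$ is read as vacuous when $\hat s_r=0$.

**3.2. Out-of-sample prediction.** The predictions and their error are

$$
\hat y'=\hat U'\hat U'^T\tilde Z'\hat\beta,\qquad \mathrm{MSE}_{\rm test}=\frac1m\|\hat y'-X'\beta^*\|_2^2.
$$

When the entries of $X'\beta^*$ are known to lie in $[-b,b]$, the *truncated* predictor clips $\hat y'$ to that interval, and returns $0$ if $\hat y'$ is undefined.

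## 4. Main Results

**4.1. Parameter estimation.**

**Theorem 4.1.** *Suppose that Assumptions 2.1–2.4 hold, $\beta^*\in\operatorname{rowspan}(X)$, and $\rho\ge c\log^2(np)/(np)$. Outside an event of probability $O((np)^{-10})$,*

$$
\|\hat\beta-\beta^*\|_2^2\le C(K)\frac{n+p}{\rho^2}\Big(\frac1{s_r^2}+\frac1{\hat s_r^2}\Big)\|\beta^*\|_2^2+C\frac{\sigma^2(r+\log np)}{\hat s_r^2}, \tag{4}
$$

$$
|\hat s_r-s_r|\le C(K)\frac{\sqrt{n+p}}{\rho}. \tag{5}
$$

*In particular, both conclusions of [1, Theorem 4.1] hold:*

$$
\begin{aligned}
\|\hat\beta-\beta^*\|_2^2\le{}& C(K)\frac{n+p}{\rho^2s_r^2}\|\beta^*\|_2^2\\
&+C(K)\left(\frac{(n+p)(n+\sqrt{n\log np})}{\rho^4s_r^2}+\frac{r+\sqrt{r\log np}}{\rho^2}+\frac{\log np}{\rho p}\right)\frac{\|\beta^*\|_1^2}{\hat s_r^2}\\
&+C\,\frac{\sigma^2(r+\log np)+\sigma\sqrt{n\log np}\,\|\beta^*\|_1}{\hat s_r^2},
\end{aligned} \tag{6}
$$

$$
|\hat s_r-s_r|\le C(K)\frac{\sqrt n+\sqrt p}{\rho}+C\sqrt{\frac{\log np}{\rho np}}\,s_r. \tag{7}
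$$

*Remark on the statement.* We have written the theorem of [1] in the form its derivation supports. The condition on $\rho$ and the bound (7) are those of its Lemma 6.3. The terms of (6) that come from inverting the truncated matrix carry the divisor $\hat s_r^2$.

In general that divisor can be neither omitted nor replaced by $s_r^2$. Take $\rho=1$, $\varepsilon=0$, $X=e_1e_1^T$, $\beta^*=e_1$ and $Z=(1+g)X$, with $g$ standard normal. Then $s_r=1$, so either modification would bound the squared error by $O((np)^3)$. However, the squared error is $g^2/(1+g)^2$, which exceeds $(np)^{10}/4$ with probability at least $c(np)^{-5}$.

For strong signals, $s_r$ and $\hat s_r$ are interchangeable. Following [2], put $\mathsf{snr}=\rho s_r/(\sqrt n+\sqrt p)$.

**Corollary 4.1.** *In the setting of Theorem 4.1, suppose $\mathsf{snr}\ge C(K)$ for a large enough constant. Outside an event of probability $O((np)^{-10})$,*

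$$
\|\hat\beta-\beta^*\|_2^2\le\frac{C(K)\|\beta^*\|_2^2+C\sigma^2}{\mathsf{snr}^2}.
$$

*If also $s_r^2\ge cnp/r$, then*

$$
\|\hat\beta-\beta^*\|_2^2\le C(K)\frac{r\|\beta^*\|_2^2}{\rho^2\min(n,p)}+C\frac{\sigma^2r(r+\log np)}{np}.
$$

*Proof.* By (5), $\hat s_r\ge s_r/2$. Substitute this in (4), using $r+\log np\le2(n+p)$ for the first claim. ∎

The first claim also implies the revised form of the theorem in the arXiv version of [2], which assumes $\|\beta^*\|_2=\Omega(1)$ and lets constants depend on $\sigma$.

**4.2. Out-of-sample prediction error.** For $D\ge0$ and $s>0$, define

$$
\begin{aligned}
\Delta(D,s)={}&\frac{C(K)}{\rho^2}\left(1+\frac pm+\Big(\frac{s_1'}{s_r}\Big)^2\frac{n+p}{m}\right)D\\
&+\frac{C(K)}{\rho^4}\left(\Big(\frac{s_1'}{s}\Big)^2\frac{n(n+p)\log np}{m\,s_r^2}\|\beta^*\|_2^2+\frac{(m+p)\log mp}{(s'_{r'})^2}\|\beta^*\|_1^2\right).
\end{aligned}
$$

**Theorem 4.2.** *In the setting of Theorem 4.1, suppose also that Assumption 2.5 holds and $\rho\ge c\log^2(mp)/(mp)$. Put $\delta=(np)^{-10}+(mp)^{-10}$. Outside an event of probability $O(\delta)$,*

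$$
\mathrm{MSE}_{\rm test}\le\Delta\big(\|\hat\beta-\beta^*\|_2^2,\hat s_r\big)+C\Big(\frac{s_1'}{\hat s_r}\Big)^2\frac{\sigma^2(r+\log np)}{m}. \tag{8}
$$

*Suppose further that $X'\beta^*\in[-b,b]^m$. Let $D\ge0$ and $s>0$ be deterministic numbers such that $\|\hat\beta-\beta^*\|_2^2\le D$ and $\hat s_r\ge s$ with probability $1-O(\delta)$. Then the truncated predictor satisfies*

$$
\mathbb E[\mathrm{MSE}_{\rm test}]\le\Delta(D,s)+C\Big(\frac{s_1'}{s}\Big)^2\frac{\sigma^2r}{m}+O(b^2\delta). \tag{9}
$$

Up to constants, every term of (8) occurs in the bound that [1] obtains by adding its displays (51) and (53) and dividing by $m$, with $\hat s_r$ read as in the remark above. The expectation bound in [1] refers to Theorem 4.1 for bounds on its two random quantities. The numbers $D$ and $s$ make this substitution explicit.

## 5. Proof of Theorem 4.1

Let $Q=I-\hat V\hat V^T$. Substitute $y=\tilde Z\beta^*+(\varepsilon-E\beta^*)$ in (3). Since $\hat U^T\tilde Z=\hat S\hat V^T$,

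$$
\hat\beta-\beta^*=\hat V\hat S^{-1}\hat U^T(\varepsilon-E\beta^*)-Q\beta^*. \tag{10}
$$

The two terms are orthogonal. The first has norm at most $(\|\hat U^T\varepsilon\|_2+\|E\|_2\|\beta^*\|_2)/\hat s_r$.

**Bounding $\|Q\beta^*\|_2$.** Since $X$ has rank $r$, Fact A.2 gives $\|\tilde ZQ\|_2=\hat s_{r+1}\le\|E\|_2$. Hence

$$
s_r\|V^TQ\|_2\le\|XQ\|_2\le\|\tilde ZQ\|_2+\|E\|_2\le2\|E\|_2. \tag{11}
$$

As $\beta^*=VV^T\beta^*$, we get $\|Q\beta^*\|_2\le2\|E\|_2\|\beta^*\|_2/s_r$. Therefore

$$
\|\hat\beta-\beta^*\|_2^2\le\Big(\frac4{s_r^2}+\frac2{\hat s_r^2}\Big)\|E\|_2^2\|\beta^*\|_2^2+\frac{2\|\hat U^T\varepsilon\|_2^2}{\hat s_r^2}. \tag{12}
$$

**Key lemmas.** Two lemmas control the random norms in (12). They are proved in Sections 5.1 and 5.2.

**Lemma 5.1.** *If $M\in\mathbb R^{a\times b}$ is $\kappa$-subgaussian and $t>0$, then $\|M\|_2^2\le18\kappa^2(a+b+t)$ with probability at least $1-e^{-t}$.*

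**Lemma 5.2.** *Under Assumptions 2.1 and 2.4, the matrix $H=Z-\hat\rho X$ is $(K+1)$-subgaussian.*

**Completing the proof of Theorem 4.1.** By Fact A.3, $\hat\rho\ge\rho/2$ except with probability $e^{-\rho np/8}=O((np)^{-10})$. Conditionally on $Z$, the vector $\hat U^T\varepsilon\in\mathbb R^r$ is $\sigma$-subgaussian, because $\varepsilon$ is independent of $Z$ and $\hat U$ has orthonormal columns.

Apply Lemma 5.1 with $t=10\log np$ to $H=\hat\rho E$ and, conditionally on $Z$, to $\hat U^T\varepsilon$. Since $\log np\le n+p$, with probability $1-O((np)^{-10})$ we have

$$
\hat\rho\ge\frac\rho2,\qquad\|E\|_2^2\le C(K)\frac{n+p}{\rho^2},\qquad\|\hat U^T\varepsilon\|_2^2\le C\sigma^2(r+\log np). \tag{13}
$$

Now (12) gives (4), and Fact A.2 gives (5) and hence (7). Finally, (2) yields

$$
\frac{n+p}{\rho^2\hat s_r^2}\|\beta^*\|_2^2\le\frac{(n+p)\,n}{\rho^4s_r^2}\cdot\frac{\|\beta^*\|_1^2}{\hat s_r^2}.
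$$

The other terms of (4) already appear in (6), so (6) follows. ∎

**5.1. Proof of Lemma 5.1.** Choose maximal $1/4$-separated subsets of the unit spheres in $\mathbb R^a$ and $\mathbb R^b$. They are $1/4$-nets. The balls of radius $1/8$ about their points have disjoint interiors and lie in a ball of radius $9/8$, so the nets have at most $9^a$ and $9^b$ points.

Replacing unit vectors $u,v$ by their nearest net points changes $u^TMv$ by at most $\|M\|_2/2$. Thus $\|M\|_2\le2\max u^TMv$, with the maximum taken over the nets. For each pair, Markov's inequality applied to the moment generating function gives $\mathbb P(u^TMv>\tau)\le e^{-\tau^2/(2\kappa^2)}$. Take $\tau^2=2\kappa^2((a+b)\log9+t)$, apply a union bound, and note that $8\log 9<18$. ∎

**5.2. Proof of Lemma 5.2.** Fix $u$ and $v$. Put $c_{ij}=u_iv_jx_{ij}$, and let $\bar c$ be the average of these $np$ numbers. Both $\pi_{ij}-\hat\rho$ and $c_{ij}-\bar c$ sum to zero over $(i,j)$, so

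$$
\sum_{i,j}(\pi_{ij}-\hat\rho)c_{ij}=\sum_{i,j}(\pi_{ij}-\hat\rho)(c_{ij}-\bar c)=\sum_{i,j}(\pi_{ij}-\rho)(c_{ij}-\bar c).
$$

Consequently,

$$
u^THv=\sum_iu_i\langle v\circ\pi_i,w_i\rangle+\sum_{i,j}(\pi_{ij}-\rho)(c_{ij}-\bar c).
$$

Here $\|v\circ\pi_i\|_2\le\|v\|_2$ and $\sum(c_{ij}-\bar c)^2\le\sum c_{ij}^2\le\|u\|_2^2\|v\|_2^2$. Integrate first over the $w_i$ with the masks fixed, and then over the masks using Fact A.3. This gives

$$
\mathbb E\exp(u^THv)\le\exp\Big(\Big(\frac{K^2}2+\frac18\Big)\|u\|_2^2\|v\|_2^2\Big).\qquad∎
$$

## 6. Proof of Theorem 4.2

Put $d=\hat\beta-\beta^*$ and $\hat P'=\hat U'\hat U'^T$. Then

$$
\hat y'-X'\beta^*=\hat P'(E'+X')d+\hat P'E'\beta^*-(I-\hat P')X'\beta^*. \tag{14}
$$

**Bounding the three terms.** By Assumption 2.5, $\|X'd\|_2\le s_1'\|V^Td\|_2$. Write $d=Qd+\hat V\hat V^Td$, and apply (11) to the first part and (10) to the second. The first term of (14) then has norm at most

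$$
\Big(\|E'\|_2+\frac{2s_1'}{s_r}\|E\|_2\Big)\|d\|_2+\frac{s_1'}{\hat s_r}\big(\|\hat U^TE\beta^*\|_2+\|\hat U^T\varepsilon\|_2\big).
$$

The second term has norm $\|\hat U'^TE'\beta^*\|_2$.

For the third, $X'\beta^*$ lies in the range of $U'$ and has norm at most $\sqrt m\|\beta^*\|_1$. By (11) for the transposed test matrices, this term has norm at most $2\|E'\|_2\sqrt m\,\|\beta^*\|_1/s'_{r'}$.

**Bounding $\|\hat U^TE\beta^*\|_2$.** The matrix $G=\hat U^TU$ is square, so

$$
\|\hat U^T(I-UU^T)\|_2^2=\|I-GG^T\|_2=\|I-G^TG\|_2=\|U^T(I-\hat U\hat U^T)\|_2^2.
$$

Split $E\beta^*$ along the range of $U$ and its complement. Using (11) for the transposed training matrices, we obtain

$$
\|\hat U^TE\beta^*\|_2\le\|U^TE\beta^*\|_2+\frac{2\|E\|_2}{s_r}\|E\beta^*\|_2.
$$

By Lemma 5.2, the vectors $U^TH\beta^*\in\mathbb R^r$ and $H\beta^*\in\mathbb R^n$ are $(K+1)\|\beta^*\|_2$-subgaussian. Lemma 5.1 and (13) therefore give, with probability $1-O((np)^{-10})$,

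$$
\begin{aligned}
\|\hat U^TE\beta^*\|_2^2&\le C(K)\frac{\log np}{\rho^2}\Big(r+\frac{n(n+p)}{\rho^2s_r^2}\Big)\|\beta^*\|_2^2\\
&\le C(K)\frac{n(n+p)\log np}{\rho^4s_r^2}\|\beta^*\|_2^2.
\end{aligned} \tag{15}
$$

The last step uses $rs_r^2\le\sum_{i,j}x_{ij}^2\le np$.

**Bound in high probability.** Neither (15) nor the bound on $\|E\|_2$ in (13) used the rowspace condition on $\beta^*$, so both also hold for the test data. Insert these estimates in (14), and use $\|\beta^*\|_2\le\|\beta^*\|_1$ for its second term. With probability $1-O(\delta)$,

$$
\mathrm{MSE}_{\rm test}\le\Delta(\|d\|_2^2,\hat s_r)+C\Big(\frac{s_1'}{\hat s_r}\Big)^2\frac{\|\hat U^T\varepsilon\|_2^2}{m}. \tag{16}
$$

The last bound in (13) now gives (8).

**Bound in expectation.** Clipping cannot increase the error, and it ensures $\mathrm{MSE}_{\rm test}\le4b^2$. Outside an event of probability $O(\delta)$, (16) holds with $D$ and $s$ in place of $\|d\|_2^2$ and $\hat s_r$. Conditioning on $Z$ gives $\mathbb E\|\hat U^T\varepsilon\|_2^2\le\sigma^2r$. Taking expectations proves (9). ∎

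## 7. Conclusion

The parameter error of PCR is controlled by $\|\tilde Z-X\|_2$ and by the response noise in $r$ directions. The same net argument bounds both, because estimating the sampling rate amounts to centering. Inequality (2) then recovers the theorem of [1] without any column-wise estimate. As in [1], the rank is taken to be exact and known, and we do not claim that the dependence on $\rho$ is optimal.

## APPENDIX A: STANDARD INEQUALITIES

**Fact A.1** ([8, Proposition 2.5.2]). A centered random variable $\xi$ satisfies $\mathbb Ee^{\lambda\xi}\le\exp(C\lambda^2\|\xi\|_{\psi_2}^2)$ for all real $\lambda$. Applied to linear functionals, this shows that a centered random vector with $\psi_2$-norm at most $K$ is $CK$-subgaussian.

**Fact A.2** (Weyl). For matrices $A$ and $B$ of the same size, the $k$th largest singular values differ by at most $\|A-B\|_2$, for every $k$.

**Fact A.3** (Hoeffding's lemma and Chernoff's bound). If $\pi$ is Bernoulli($\rho$), then $\mathbb Ee^{\lambda(\pi-\rho)}\le e^{\lambda^2/8}$ for all real $\lambda$. The average of $N$ independent copies of $\pi$ is below $\rho/2$ with probability at most $e^{-\rho N/8}$.
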